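# Cross-Validation versus Anti-Cross-Validation: A Head-to-Head Minimax Theory

Claude

*Autonomous unpublished manuscript*

## Abstract

By the No Free Lunch theorem, cross-validation (CV) does no better on average over targets than anti-cross-validation (anti-CV), which selects the candidate with the worst validation score. In 1996 Wolpert suggested that CV might still be superior *head to head*: it might win by a lot on some targets and lose by a lot on none. We settle this question for binary classification. 1) For fixed candidates the suggestion fails in general. For every fold size and number of candidates, there are candidates for which anti-CV wins by a constant on one target and loses by $o(1)$ on every distribution as the number of folds grows. 2) In the worst case over candidates it holds. CV can win by $1$, but with $m$ candidates and folds of size $r$, the models it validates never lose by more than $\sqrt{1-m^{-2/r}}$. This bound is asymptotically sharp as $m\to\infty$, uniformly in $r$. 3) For leave-one-out with two candidates, the largest possible loss is exactly $1/2$. It is exactly $1/8$ for error-stable candidates that are refitted on the full sample.

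## 1 Introduction

Cross-validation is the default way to choose among learning algorithms. The No Free Lunch (NFL) theorem shows that it is hard to justify without assumptions. Averaged over all targets, selecting the candidate with the *largest* validation error gives the same off-training-set error as selecting the one with the smallest [18].

Wolpert proposed a way out in the companion paper [19]. Two methods with equal averages may differ in their extremes: one may lose slightly on many targets and win heavily on a few. He called this *head-to-head minimax* superiority, and suggested that CV may have it over anti-CV, even under zero-one loss. That would be a reason to use CV that requires no prior over targets.

To our knowledge, the suggestion has had no general answer. We therefore ask: *how much can cross-validation lose to anti-cross-validation, and must it be able to win by more?* Our findings are as follows.

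**1) Deficit bounds.** The amount by which CV loses, which we call its deficit, is bounded away from $1$ for all candidates and all distributions, provided the validated models are the ones deployed. This includes leave-one-out. Since CV can win by $1$, the two rules differ a priori.

**2) Reversal effect.** For some candidates the asymmetry runs the other way. Anti-CV wins by a constant on one target and is essentially never worse on any distribution. This happens even if refitting leaves the candidates' errors asymptotically unchanged.

**3) Sharp constants.** The reversals match the bounds. The table gives the largest possible deficit, where $\alpha=(\ln m)/r$.

| Setting | Leave-one-out, $m=2$ | $m\to\infty$, uniformly in $r$ |
|---|---|---|
| Arbitrary candidates, fold models deployed | $1/2$ | $\sim\sqrt{1-e^{-2\alpha}}$ |
| Error-stable candidates, refitted | $1/8$ | $\sim\Psi$, where $\Psi\ln\frac{1+\Psi}{1-\Psi}=\alpha$ |

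## 2 Motivation and Related Works

Earlier analyses fall into two groups: **average-case comparisons** and **guarantees under assumptions**.

The first group consists of the NFL theorems [18, 19, 20] and the debate on their meaning for CV [6, 22]. Wolpert and Macready [21] exhibit head-to-head distinctions between particular search algorithms. These works do not determine the extremes of the comparison between CV and anti-CV.

The second group makes one of two assumptions. 1) The folds are large. Oracle inequalities for CV [17], and the analysis of validation by Sterkenburg and Grünwald [16] in their response to NFL, have remainders that become small only when $r$ is large compared with $\ln m$. They are vacuous for leave-one-out. 2) The candidates are stable. Leave-one-out estimates are accurate when removing a point rarely changes a prediction [2, 4, 11]. Kearns and Ron [7] introduce the weaker notion of error stability, and use a parity example to show that it does not suffice for accuracy. Further results on CV as an estimator appear in [1, 9, 10].

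An inaccurate score may still rank candidates better than its negation does. **Our question concerns the direction of the selection errors, which bounds on estimation error do not determine.**

## 3 Problem Definition

Section 3.1 fixes the setting, and Section 3.2 defines the comparison.

### 3.1 Preliminary

**Notations** The input space $X$ is finite, and $P$ is a distribution on $X\times\{0,1\}$. A classifier $h$ has error $\mathrm{err}(h)=P(h(x)\ne y)$. We write $\mathrm{kl}(p\|q)$ for the relative entropy, in nats, between Bernoulli distributions.

**Learning algorithm** A learning algorithm maps finite sequences of examples to classifiers. It may use random seeds that are independent of the data. We are given $m\ge2$ algorithms $A_1,\dots,A_m$, called candidates.

**Data split** The sample $S\sim P^n$ is cut into $K\ge2$ consecutive folds $S_1,\dots,S_K$ of size $r$. Leave-one-out is the case $r=1$. Let $S_{-k}$ be the sample without fold $k$. The *fold model* $A_j(S_{-k})$ has error $R_{jk}$, and empirical error $\hat R_{jk}$ on $S_k$. Put

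$$\hat R_j=\frac1K\sum_k\hat R_{jk},\qquad \bar R_j=\frac1K\sum_kR_{jk},\qquad R_j=\mathrm{err}(A_j(S)).$$

CV selects an index $J$ minimizing $\hat R_j$, and anti-CV selects an index $J'$ maximizing it. Ties are broken arbitrarily.

### 3.2 Head-to-head comparison

After selection, one can deploy a uniformly random fold model of the chosen candidate, as in [1], or refit the candidate on $S$.

**Definition 3.1.** The *deficits* of CV under these two conventions are

$$D(P)=\mathbb E[\bar R_J-\bar R_{J'}],\qquad D^{\rm re}(P)=\mathbb E[R_J-R_{J'}].$$

For given candidates, the largest loss of CV is $\Lambda=\sup_PD(P)$ and its largest gain is $\Gamma=\sup_P(-D(P))$. The definitions with refitting are analogous. CV is *head-to-head superior* if $\Lambda<\Gamma$.

Both quantities are nonnegative, because all classifiers tie when the labels are fair coins.

*Remark 3.2.* NFL theorems use the error conditioned on inputs outside the sample. For uniform inputs this differs from $\mathrm{err}$ by at most $n/|X|$. Our results therefore transfer to off-training-set error, with an additive term of at most $2n/|X|$ in the deficit.

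*Remark 3.3.* Refitting needs some restriction to be meaningful. If two candidates exchange their outputs on samples of size exactly $n$, the scores are unchanged and $D^{\rm re}$ changes sign. We exclude this by a version of error stability [7].

**Definition 3.4.** The *instability* of the candidates is

$$\beta(P)=\frac1K\sum_k\mathbb E\max_j|R_j-R_{jk}|.$$

Taking suprema over $K$, $X$, $P$ and the candidates, define

$$c(m,r)=\sup D(P),\qquad c_{\rm st}(m,r)=\lim_{b\downarrow0}\ \sup\{D^{\rm re}(P):\beta(P)\le b\}.$$

Note that $|D^{\rm re}(P)-D(P)|\le2\beta(P)$.

## 4 Deficit Bounds

CV can gain $1$: take the two constant classifiers and a constant target. We now show that anti-CV cannot.

Let $\alpha=(\ln m)/r$ and $\Phi=\sqrt{1-e^{-2\alpha}}$. Let $\Psi\in(0,1)$ be the solution of $\Psi\ln\frac{1+\Psi}{1-\Psi}=\alpha$.

**Theorem 4.1.** *For all $m\ge2$ and $r\ge1$, we have $c(m,r)\le\Phi$ and $c_{\rm st}(m,r)\le\Psi$. For two candidates and every $P$,*

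$$D(P)\le\min\Big\{\frac1{1+\sqrt r},\ \sqrt{\frac2{\pi r}}+\frac2r\Big\},\qquad D^{\rm re}(P)\le\frac18+12\beta(P).$$

**Proof Sketch** The full proof is in Appendix A.

**Step 1:** For any selected index, the expected score is within relative entropy $\alpha$ of the expected error.

**Step 2:** If CV loses, the expected scores and errors of $J$ and $J'$ are oppositely ordered. The two relative entropy balls then intersect, which gives $\Phi$. Under stability each ball contains the centre of the other, which gives $\Psi$.

**Step 3:** For two candidates, we add a multiple of the observed score gap to the deficit and bound the result one fold at a time.

**Interpretation** When it chooses between two arbitrary algorithms, leave-one-out is never more than $1/2$ worse than anti-CV. Equivalently, it is never more than $1/4$ worse than a coin toss.

**Corollary 4.2.** *If $\mathbb E[\max_j\bar R_j-\min_j\bar R_j]>3\sqrt{2\alpha}$ for some $P$, then CV is head-to-head superior.*

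**Compared with prior works** Step 1 is a standard selection-bias inequality, in the style of [8, 13, 14, 15]. Corollary 4.2 is a large-fold statement of the kind found in [16, 17]. What is new is that the bounds on the deficit are nontrivial at every fold size, and that their constants are attained, as we show next.

## 5 Reversal Effect

We start with a small example and then give reversals of optimal size.

### 5.1 A checksum example

*Example 5.1.* Let the target be constantly $0$, and let each input carry a uniform value $g(x)\in\mathbb Z_4$. Candidate $A_1$ adds up $g$ over its training inputs, obtaining $u$, and errs exactly when $u+g(x)=0$. Its error is always $1/4$. Candidate $A_2$ is a fixed classifier with small positive error.

In every leave-one-out round, $u+g(x)$ is the total over the whole sample. So $A_1$ scores $0$ with probability $3/4$, and scores $1$ otherwise. CV chooses the worse candidate about three times in four, and its deficit is close to $1/8$.

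This modifies the parity example of [7] by the modular strategy familiar from hat-guessing games [3]. To answer Wolpert's question, we must also prevent CV from winning on any other distribution.

### 5.2 Reversals of optimal size

**Definition 5.2.** Fix $m$ and $r$. A *reversal of size $v>0$* is a family of deterministic candidates, not depending on $K$, such that

$$D(P_0)\to v,\qquad\Lambda\to v,\qquad\Gamma\to0\qquad\text{as }K\to\infty.$$

Here $P_0$ has uniform inputs and all labels $0$. The reversal is *stable* if also $\sup_P\beta(P)\to0$. In that case the same limits hold with refitting.

Let $a_r$ be the expected absolute value of the mean of $r$ fair signs. Let $f_r$ be the expected largest relative frequency among $r$ uniform draws from four symbols. Then $a_1=f_1=1$. Both $a_r$ and $f_r-1/4$ are positive. By the central limit theorem, $a_r\sim\sqrt{2/(\pi r)}$ and $f_r-1/4=\Theta(r^{-1/2})$.

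**Theorem 5.3.** *Let $m\ge2$ and $r\ge1$.*

*(a) For every even $L\ge2$, there are reversals of size arbitrarily close to*
$$\Big(1-\frac1L\Big)\frac{a_r}{1+(L-2)a_r}.$$

*(b) There are stable reversals of size arbitrarily close to $(4f_r-1)/24$.*

*(c) For every $\varepsilon>0$ there is $m_0$, independent of $r$, such that for $m\ge m_0$ there are a reversal of size at least $(1-\varepsilon)\Phi$ and a stable reversal of size at least $(1-\varepsilon)\Psi$.*

**Proof Sketch** The full proof is in Appendix B.

**Step 1:** Each fold shifts a state in a finite abelian group. The shifts commute, so the state seen by a fold model is the total state minus the shift of the held-out fold.

**Step 2:** With many folds, the scores and the errors become functions of the total state. We design them to be oppositely ordered. Part (a) uses a ramp on a cycle, part (b) a checksum, and part (c) the luckiest of many classifiers together with a quadratic bent function [12].

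**Step 3:** All candidates return the same classifier unless the data resemble $P_0$. This removes the gain of CV uniformly over $P$.

**Corollary 5.4.**

1. *$c(2,1)=1/2$ and $c_{\rm st}(2,1)=1/8$. Also $c(2,r)\sim\sqrt{2/(\pi r)}$ as $r\to\infty$.*
2. *$c(m,r)/\Phi\to1$ and $c_{\rm st}(m,r)/\Psi\to1$ as $m\to\infty$, uniformly in $r$. For all $m$ and $r$, both $c(m,r)$ and $c_{\rm st}(m,r)$ are $\Theta(\min\{1,\sqrt\alpha\})$.*
3. *For leave-one-out with two candidates, the attainable pairs $(\Lambda,\Gamma)$ have closure $[0,\frac12]\times[0,1]$. With refitting, their limits along sequences with $\sup_P\beta(P)\to0$ form exactly $[0,\frac18]\times[0,1]$.*

**Interpretation** Part 3 shows that the bound on $\Lambda$ is the only a priori constraint: a large possible loss need not come with any possible gain. Part 2 shows that the threshold in Corollary 4.2 has the right order when $\alpha\le1$, because in a reversal of size $v$ the expected spread is at least $v-o(1)$. Adding more folds of the same size does not lower this threshold.

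*Remark 5.5.* The reversals persist in the original NFL setting of uniform inputs, noiseless targets and off-training-set error. Replace $X$ by $X\times\{1,\dots,N\}$ with $N/n\to\infty$, and let the candidates ignore the new coordinate. Every target then induces a distribution on $X\times\{0,1\}$ with the same deficit, and Remark 3.2 applies.

## 6 Conclusion

Cross-validation is not always head-to-head superior to anti-cross-validation, even for error-stable candidates (Theorem 5.3). It is superior in the worst case over candidates (Theorem 4.1), and for any fixed candidates that differ enough on some distribution (Corollary 4.2). For leave-one-out with two candidates, Corollary 5.4 determines the whole range of the comparison.

## 7 Limitation

1) The reversing candidates are designed for the purpose, and we do not claim that common algorithms behave this way. They are permutation invariant for $r=1$, but for $r>1$ they read their training sequence in blocks. 2) The upper bounds hold for every $K$, whereas the reversals need $K$ to be large. 3) Outside the regimes in Corollary 5.4, we determine the worst deficit only up to a constant factor.

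## A Deficit Bounds

### A.1 Preliminary: a selection lemma

**Lemma A.1.** *Every index $I$ chosen from the sample and the seeds satisfies $\mathrm{kl}(\mathbb E\hat R_I\,\|\,\mathbb E\bar R_I)\le\alpha$.*

*Proof.* Fix $\lambda\in\mathbb R$ and let $\psi(p)=\ln(1-p+pe^\lambda)$. Given $S_{-k}$ and the seeds, $r\hat R_{jk}$ is binomial with parameters $r$ and $R_{jk}$. Hence

$$\mathbb E\,e^{r(\lambda\hat R_{Ik}-\psi(R_{Ik}))}\le\sum_j\mathbb E\,e^{r(\lambda\hat R_{jk}-\psi(R_{jk}))}=m.$$

Jensen's inequality gives $\mathbb E[\lambda\hat R_{Ik}-\psi(R_{Ik})]\le\alpha$. Averaging over $k$ and using the concavity of $\psi$ gives $\lambda\mathbb E\hat R_I-\psi(\mathbb E\bar R_I)\le\alpha$. The supremum of the left side over $\lambda$ is the stated relative entropy. ∎

### A.2 Proof of Theorem 4.1

Write $\theta=\mathbb E\hat R_J$, $\mu=\mathbb E\bar R_J$, $\theta'=\mathbb E\hat R_{J'}$ and $\mu'=\mathbb E\bar R_{J'}$. Then $\theta\le\theta'$ and $D=\mu-\mu'$.

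**1) The bound $\Phi$.** We may assume $\mu>\mu'$. By Lemma A.1, the interval $\{p:\mathrm{kl}(p\|\mu)\le\alpha\}$ contains $\mu$ and $\theta$, and the corresponding interval for $\mu'$ contains $\mu'$ and $\theta'$. If they were disjoint, we would have $\theta'<\theta$. So they share a point $p$. By the log-sum inequality,

$$2\alpha\ge\mathrm{kl}(p\|\mu)+\mathrm{kl}(p\|\mu')\ge-2\ln B,\qquad B=\sqrt{\mu\mu'}+\sqrt{(1-\mu)(1-\mu')}.$$

Write $\mu=\sin^2\varphi$ and $\mu'=\sin^2\varphi'$, with angles in $[0,\pi/2]$. Then $B=\cos(\varphi-\varphi')$, and

$$D=\sin(\varphi-\varphi')\sin(\varphi+\varphi')\le\sqrt{1-B^2}\le\Phi.$$

**2) The bound $\Psi$.** For $\tau>0$ and $z\in\mathbb R^m$, let $w(z)$ be the probability vector proportional to $(e^{-z_j/\tau})_j$. The Gibbs variational principle and differentiation give, respectively,

$$w(z)\cdot z\le\min_jz_j+\tau\ln m,\qquad\|w(z)-w(z')\|_1\le\frac2\tau\|z-z'\|_\infty.$$

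Let $R=(R_j)_j$. The minimum score $\hat R_J$ is at most $\frac1K\sum_kw(R)\cdot\hat R_{\cdot k}$. Replacing $w(R)$ by $w(R_{\cdot k})$ in the $k$th term costs at most $2\beta/\tau$ in expectation overall. The new weights do not depend on $S_k$, so

$$\theta\le\frac1K\sum_k\mathbb E[w(R_{\cdot k})\cdot R_{\cdot k}]+\frac{2\beta}\tau\le\mu'+\tau\ln m+\frac{2\beta}\tau.$$

The last step uses $\min_jR_{jk}\le R_{J'k}$. Symmetrically, $\theta'\ge\mu-\tau\ln m-2\beta/\tau$.

Assume $c_{\rm st}>0$. Take instances with $\beta\to0$ and $D^{\rm re}\to c_{\rm st}$, along which $\theta,\theta',\mu,\mu'$ converge. Since $\tau$ is arbitrary, the limits satisfy $\theta\le\mu'<\mu\le\theta'$ and $\mu-\mu'=c_{\rm st}$.

Lemma A.1 holds for the limits by lower semicontinuity. Thus $\mathrm{kl}(\mu'\|\mu)\le\alpha$ and $\mathrm{kl}(\mu\|\mu')\le\alpha$. Adding these gives

$$2\alpha\ge c_{\rm st}\int_{\mu'}^{\mu}\frac{dp}{p(1-p)}\ge2c_{\rm st}\ln\frac{1+c_{\rm st}}{1-c_{\rm st}},$$

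because an interval of given length has the smallest integral when centred at $1/2$. Hence $c_{\rm st}\le\Psi$.

**3) Two arbitrary candidates.** Put $s=J-J'\in\{-1,0,1\}$, $\delta_k=\hat R_{1k}-\hat R_{2k}$ and $\Delta_k=R_{1k}-R_{2k}$. Let $\bar\delta$ be the average of the $\delta_k$. Then $s\bar\delta=|\bar\delta|$. For every $t\ge0$,

$$D=-\frac1K\sum_k\mathbb E[s\Delta_k]\le\frac1K\sum_k\mathbb E[s(t\delta_k-\Delta_k)]\le\frac1K\sum_k\mathbb E|t\delta_k-\Delta_k|.$$

Given $S_{-k}$ and the seeds, $\delta_k$ is the mean of $r$ i.i.d. variables in $[-1,1]$ with mean $\Delta_k$. The conditional second moment of $t\delta_k-\Delta_k$ is therefore at most

$$\frac{t^2}r(1-\Delta_k^2)+(1-t)^2\Delta_k^2.$$

At $t=\sqrt r/(1+\sqrt r)$ this equals $(1+\sqrt r)^{-2}$, which proves the first bound.

For the second bound, take $t=1$. The mean central limit theorem [5] states that the standardized sum of $r$ i.i.d. centred variables $Y_i$ of variance $\sigma^2>0$ is within Wasserstein-1 distance $\mathbb E|Y_1|^3/(\sigma^3\sqrt r)$ of a standard normal. Here $\sigma\le1$ and $|Y_i|\le2$, so $\mathbb E|\delta_k-\Delta_k|\le\sqrt{2/(\pi r)}+2/r$. The case $\sigma=0$ is trivial.

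**4) Two refitted candidates.** Let $\Delta=R_1-R_2$. We claim that

$$-s\Delta\le|\Delta|-2\Delta\bar\delta.$$

If $\Delta\bar\delta>0$, the left side is $-|\Delta|$, and the claim follows from $|\bar\delta|\le1$. Otherwise the right side is at least $|\Delta|$.

Since $\mathbb E[\Delta_k\delta_k]=\mathbb E\Delta_k^2$, we have $\mathbb E[\Delta\delta_k]\ge\mathbb E\Delta^2-3\mathbb E|\Delta-\Delta_k|$. The average of $\mathbb E|\Delta-\Delta_k|$ over $k$ is at most $2\beta$. Therefore

$$D^{\rm re}\le\mathbb E\big[|\Delta|-2\Delta^2\big]+12\beta\le\tfrac18+12\beta.\qquad∎$$

### A.3 Proof of Corollary 4.2

Lemma A.1 and Pinsker's inequality give $|\mathbb E\hat R_I-\mathbb E\bar R_I|\le\sqrt{\alpha/2}$ for every selected index $I$. Apply this to $J$ and to a minimizer of $\bar R_j$ to obtain $\mu\le\mathbb E\min_j\bar R_j+\sqrt{2\alpha}$. Similarly, $\mu'\ge\mathbb E\max_j\bar R_j-\sqrt{2\alpha}$. Hence $\Gamma>\sqrt{2\alpha}\ge\Phi\ge\Lambda$. ∎

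## B Reversal Effect

### B.1 Preliminary: definition and useful lemmas

**Definition B.1.** A *scheme* consists of a finite set $X$ with $|X|\ge2$, a finite abelian group $G$, a map $\xi:X^r\to G$, and maps $h_1,\dots,h_m:G\times X\to\{0,1\}$. For uniform $x\in X$ and $V\in X^r$, put

$$\rho_j(u)=\mathbb E\,h_j(u,x),\qquad\bar\rho_j(U)=\mathbb E\,\rho_j(U-\xi(V)),$$
$$\hat\rho_j(U)=\mathbb E\,\frac1r\sum_{\ell=1}^rh_j(U-\xi(V),V_\ell).$$

We require two properties:

- The differences of the values of $\xi$ generate $G$.
- For every $U$, the score $\hat\rho_j(U)$ has a unique minimizer $J(U)$ and a unique maximizer $J'(U)$.

The *value* $v$ of the scheme is the average of $\bar\rho_{J(U)}(U)-\bar\rho_{J'(U)}(U)$ over $U\in G$. The scheme is *steady* if no $\rho_j(u)$ depends on $u$.

When describing schemes, we use independent coins with rational biases. They are extra coordinates of $x$, so all the maps are deterministic.

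**Lemma B.2.** *A scheme of value $v$ yields deterministic candidates such that, as $K\to\infty$,*

$$D(P)=q_K(P)\,v+o(1)\quad\text{uniformly in }P,$$

*where $q_K(P)\in[0,1]$ and $q_K(P_0)\to1$. If the scheme is steady, then $\sup_P\beta(P)\to0$. In particular, a scheme with $v>0$ yields a reversal of size $v$, which is stable if the scheme is steady.*

*Proof.* Let $N_z(T)$ count the occurrences of the example $z$ in a training sequence $T$. Call $T$ *accepted* if

$$\big|N_z(T)-|T|P_0(z)\big|\le|T|^{2/3}\quad\text{for all }z\in X\times\{0,1\}.$$

If $T$ is rejected, every candidate outputs the constant $0$. If $T$ is accepted, candidate $j$ sums $\xi$ over the consecutive blocks of $r$ inputs, obtaining $u$, and outputs $h_j(u,\cdot)$. All estimates below are uniform in $P$.

**1) The acceptance decisions agree.** Let $t=\lceil K^{1/6}\rceil$, and let $T_0$ consist of the first $K-t$ folds. Define $q_K(P)$ as the probability that $T_0$ is accepted. Chebyshev's inequality gives $q_K(P_0)\to1$.

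Each of $T_0,S_{-1},\dots,S_{-K}$ is obtained from $S$ by deleting at most $tr$ examples. If one of them gets a different decision from $S$, then some $N_z(S)$ is within $2tr$ of $nP_0(z)\pm n^{2/3}$. For large $K$, each such integer is either negative or at distance at least $n^{2/3}/2$ from both $0$ and $n$.

For $0<N<n$, Stirling's formula gives

$$\sup_p\Pr(\mathrm{Bin}(n,p)=N)=O\Big(\sqrt{\tfrac{n}{N(n-N)}}\Big).$$

So all decisions agree except with probability $O(tn^{-1/3})=o(1)$. When all reject, all models coincide and contribute nothing to $D$ or $\beta$.

**2) Distributions far from $P_0$.** Suppose $\|P-P_0\|_\infty>2n^{-1/3}$. By Chebyshev's inequality, $S$ is accepted with probability $o(1)$. Thus $q_K(P)$, $D(P)$ and $\beta(P)$ are all $o(1)$.

**3) Distributions near $P_0$.** Suppose $\|P-P_0\|_\infty\le2n^{-1/3}$. Let $U=\sum_k\xi(S_k)$, where $\xi$ ignores labels. When all decisions accept, the fold models are $h_j(U-\xi(S_k),\cdot)$.

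The folds take values in a fixed finite set. With probability $1-o(1)$, their empirical distribution is within $o(1)$ of $P_0^r$. On these events, whatever the value of $U$,

$$\hat R_j=\hat\rho_j(U)+o(1),\qquad\bar R_j=\bar\rho_j(U)+o(1).$$

For large $K$ this forces $J=J(U)$ and $J'=J'(U)$.

Given $T_0$, the total $U$ is a fixed element plus $t$ independent increments. Each value of $\xi$ has probability bounded below, and the differences of these values generate $G$. So the conditional law of $U$ is within $o(1)$ of uniform. This proves $D(P)=q_K(P)v+o(1)$.

Finally, suppose the scheme is steady. When all decisions accept, $R_j$ and all $R_{jk}$ are within $o(1)$ of the same constant $\rho_j$. Hence $\beta(P)=o(1)$. ∎

**Lemma B.3.** *For $\varepsilon\in(0,1/2)$ there is $M_0$ with the following property. Let $M\ge M_0$, $r\ge1$ and $\varepsilon\le\theta<\mu\le1-\varepsilon$, with $r\,\mathrm{kl}(\theta\|\mu)\le(1-\varepsilon)\ln M$. If $Z_1,\dots,Z_M$ are independent copies of $\mathrm{Bin}(r,\mu)/r$, then $\mathbb E\min_iZ_i<\theta$.*

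*Proof.* Let $y=(\ln M)/r$. Throughout, "large $M$" depends only on $\varepsilon$.

If $y\ge2\ln(1/\varepsilon)$, then $\Pr(Z_1=0)\ge\varepsilon^r\ge M^{-1/2}$. So $\mathbb E\min_iZ_i\le e^{-\sqrt M}<\varepsilon$ for large $M$.

Otherwise put $\kappa=\varepsilon^2/48$ and $\zeta=\kappa\sqrt y$, so that $2\zeta\le\varepsilon/2$. Pinsker's inequality gives $\mu-\theta\le\sqrt y$. On $[\varepsilon/2,1-\varepsilon]$ we have $|\partial_p\mathrm{kl}(p\|\mu)|\le(4/\varepsilon)|p-\mu|$. Therefore

$$\mathrm{kl}(\theta-2\zeta\|\mu)\le(1-\varepsilon)y+\frac4\varepsilon\cdot2\zeta\cdot3\sqrt y=\Big(1-\frac\varepsilon2\Big)y.$$

Let $p$ and $q$ be the probabilities that a binomial proportion is at most $\theta-\zeta$, under success rates $\mu$ and $\theta-2\zeta$ respectively. Chebyshev's inequality gives $q\ge1-1/(4\kappa^2\ln M)$. By data processing,

$$q\ln(1/p)-\ln2\le\mathrm{kl}(q\|p)\le(1-\varepsilon/2)\ln M.$$

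Thus $p\ge M^{-1+\varepsilon/4}$ for large $M$. By independence,

$$\mathbb E\big(\min_iZ_i-\theta+\zeta\big)_+\le\mathbb E|Z_1-\theta+\zeta|\,(1-p)^{M-1}\le3\sqrt y\,e^{-M^{\varepsilon/4}/2}.$$

For large $M$ this is less than $\zeta$, which proves the lemma. ∎

### B.2 Proof of Theorem 5.3

By Lemma B.2, it suffices to construct schemes with the stated values.

**(a) The ramp.** Write $a=a_r$, and choose a rational $w$ with $0<w<a/(1+(L-2)a)$. Since $a\le1$, we have $(L-1)w<1$.

Each input carries a fair sign $g(x)$. Let $G=\mathbb Z_{2L}$. Let $\xi(V)$ be $1$ if the signs in the fold have positive sum, and $0$ if the sum is negative. A fair coin of the first input decides ties. Then $\xi$ is a fair bit, and the average sign in the fold has conditional mean $(2\xi-1)a$ given $\xi$.

For $0\le u<L$, define

$$\sigma_u=(-1)^u,\qquad\mu_u=\begin{cases}(-1)^u(L-2-2u)w,&u\le L-2,\\(L-1)w,&u=L-1.\end{cases}$$

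Extend these to $G$ by $\sigma_{u+L}=-\sigma_u$ and $\mu_{u+L}=-\mu_u$. Call $u$ *crossing* if $\sigma_{u+1}=-\sigma_u$. Since $L$ is even, this means $u\not\equiv-1\pmod L$. Crossing states have $|\mu_u|\le(L-2)w$.

Let $h_2=1-h_1$, and specify $\delta=h_1-h_2\in\{\pm1\}$ with coins independent of those above:

- At a crossing state, $\delta=\operatorname{sign}\mu_u$ with probability $|\mu_u|$, and otherwise $\delta=\sigma_{u+1}g(x)$.
- At any other state, $\delta$ is an independent sign with mean $\mu_u$.

In both cases $\rho_1(u)-\rho_2(u)=\mu_u$. Any further candidates output a fair coin and score $1/2$.

Let $n_U\in\{1,2\}$ be the number of crossing states among $U-1$ and $U$. Substituting the definitions gives

$$\bar\rho_1(U)-\bar\rho_2(U)=\frac{\mu_{U-1}+\mu_U}2=-\sigma_U\frac{n_Uw}2.$$

The score difference equals this quantity plus the contribution of the terms $\sigma_{u+1}g(x)$. If $u=U-\xi$ is crossing, then $\sigma_{u+1}(2\xi-1)=\sigma_U$ for either value of $\xi$. So each crossing state among $U-1$ and $U$ adds $\frac12(1-|\mu_u|)a\sigma_U$. Hence

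$$\sigma_U\big(\hat\rho_1(U)-\hat\rho_2(U)\big)\ge\frac{n_U}2\Big(a\big(1-(L-2)w\big)-w\Big)>0.$$

The two scores sum to $1$, so they are the unique extremes. At every $U$, the candidate with the lower score has the larger error, by $n_Uw/2$. The average of $n_U/2$ is $1-1/L$. The value is therefore $(1-1/L)w$, and we let $w$ approach its upper limit.

**(b) The checksum.** Each input carries a uniform $g(x)\in G=\mathbb Z_4$. Let $\xi(V)$ be the most frequent value of $g$ in the fold, with ties resolved by first appearance. Let $h_1(u,x)=\mathbf 1\{u+g(x)=0\}$. For $j\ge2$, let $h_j$ be a coin of rational bias $p_j$, where

$$\frac{1-f_r}3<p_2<\dots<p_m<\frac14.$$

The scheme is steady, with $\rho_1=1/4$ and $\hat\rho_j=\rho_j=p_j$ for $j\ge2$.

Candidate 1 errs on a held-out input exactly when $g=\xi-U$. By symmetry among the four symbols, its score is $f_r$ at $U=0$ and $(1-f_r)/3$ elsewhere. So $(J,J')=(2,1)$ at $U=0$, and $(J,J')=(1,m)$ elsewhere. The value is

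$$\frac34\Big(\frac14-p_m\Big)-\frac14\Big(\frac14-p_2\Big).$$

This tends to $(4f_r-1)/24$ as all $p_j$ decrease to $(1-f_r)/3$.

**(c) Many candidates.** We prove the claim with $2\varepsilon$ in place of $\varepsilon$, for $\varepsilon<1/4$. Let $M=4^d$ be the largest power of four with $2M\le m$, and let $H=\mathbb F_2^{2d}$. Then $M>m/8$, so $(1-\varepsilon)\ln m\le(1-\varepsilon/2)\ln M$ for large $m$. We use $2M$ candidates. The others output a fair coin and score $1/2$.

Each input carries independent bits $(x_i)_{i\in H}$ of mean $\mu>1/2$. Let $i^*(V)$ be the index with the fewest ones in the fold. Ties are broken by a uniformly random order carried by the first input.

By symmetry, $i^*$ is uniform. Given $i^*$, the expected frequency of ones is a constant $\theta^-$ at $i^*$, and at every other index it is

$$\theta^+=\mu+\frac{\mu-\theta^-}{M-1}.$$

The number $\theta^-$ is the expected minimum in Lemma B.3. The score comparisons below are strict and continuous in $\mu$, so $\mu$ can be replaced by a slightly larger rational.

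*The steady scheme.* Take $G=H$ and $\xi=i^*$. Index the candidates by $(j,j')\in H\times\mathbb F_2$, and set

$$h_{(j,j')}(u,x)=x_{j+u}+j'\pmod2.$$

The errors are $\mu$ for $j'=0$ and $1-\mu$ for $j'=1$, whatever $u$ is. At total $U$, candidates $(U,0)$ and $(U,1)$ score $\theta^-$ and $1-\theta^-$. The other indexed candidates score $\theta^+$ or $1-\theta^+$.

Choose

$$\mu=\frac{1+(1-2\varepsilon)\Psi}2,\qquad\theta=\frac{1-(1-\varepsilon)\Psi}2.$$

The definition of $\Psi$ gives $\mathrm{kl}(\theta\|\mu)\le\mathrm{kl}(\theta\|1-\theta)\le(1-\varepsilon)\alpha$. Lemma B.3, applied with $\varepsilon/2$, gives $\theta^-<\theta$. Hence $\mu-\theta^->(1-3\varepsilon/2)\Psi$. For $M$ large in terms of $\varepsilon$,

$$\theta^-+\theta^+=2\mu-(\mu-\theta^-)\Big(1-\frac1{M-1}\Big)<1.$$

Thus $\theta^-<1-\theta^+<\frac12<\theta^+<1-\theta^-$. CV selects $(U,0)$ and anti-CV selects $(U,1)$. The value is $2\mu-1=(1-2\varepsilon)\Psi$.

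*The general scheme.* Let $\chi(i)=i_1i_2+\dots+i_{2d-1}i_{2d}$ on $H$. For $g\ne0$, the function $i\mapsto\chi(i+g)+\chi(i)$ is affine and nonconstant, so it takes each value equally often.

Take $G=H\times\mathbb F_2$ and $\xi=(i^*,\chi(i^*))$. The values of $\xi$ include $0$, and they generate $G$ because $\chi$ is not linear. Set

$$h_{(j,j')}\big((u,u'),x\big)=x_{j+u}+\chi(j+u)+j'+u'\pmod2.$$

At total $(U,U')$, write $g=j+U$. The fold model of candidate $(j,j')$ is

$$x\mapsto x_{i^*+g}+\chi(i^*+g)+\chi(i^*)+j'+U'.$$

If $g\ne0$, the bit is flipped for exactly half the values of $i^*$, so the score is $1/2$. Candidate $(U,U')$ has score $\theta^-$ and error $\mu$. Candidate $(U,U'+1)$ has score $1-\theta^-$ and error $1-\mu$.

Choose $\mu=(1+(1-2\varepsilon)\Phi)/2$. By convexity,

$$\mathrm{kl}(\tfrac12\|\mu)=-\tfrac12\ln\big(1-(1-2\varepsilon)^2\Phi^2\big)\le(1-2\varepsilon)\alpha.$$

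Lemma B.3 gives $\theta^-<1/2$. So these two candidates are the unique extremes, and the value is $2\mu-1=(1-2\varepsilon)\Phi$.

All lower bounds required of $m$ depend only on $\varepsilon$. ∎

### B.3 Proof of Corollary 5.4

The upper bounds are those of Theorem 4.1.

**Part 1.** At $r=1$, Theorem 5.3(a) with $L=2$ gives $1/2$, and Theorem 5.3(b) gives $1/8$. As $r\to\infty$, an even $L$ of order $r^{1/4}$ gives $(1-o(1))a_r$.

**Part 2.** The limits follow from Theorem 5.3(c). Both $\Phi$ and $\Psi$ are $\Theta(\min\{1,\sqrt\alpha\})$. So (c) gives the stated order when $m$ exceeds an absolute constant, and (a) and (b) give it for the remaining $m$.

**Part 3.** It remains to approximate every point of each rectangle. Multiplying all $h_j$ in a scheme by a common independent coin of rational bias $\lambda\in(0,1]$ multiplies its scores and value by $\lambda$, and preserves steadiness. The values of schemes are therefore dense in $[0,1/2]$, and those of steady schemes are dense in $[0,1/8]$. Fix such a scheme, with value $v>0$.

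For rational $\gamma\in(0,1]$, take a second scheme with trivial group and two fixed classifiers of errors $0$ and $\gamma$. It is steady and has value $-\gamma$. Place both schemes on the product of their input spaces.

Let the candidates use the first scheme when the training sequence passes the acceptance test for $P_0$. Otherwise, let them use the second scheme, with outputs negated, when the sequence passes the same test for uniform inputs and all labels $1$. In the remaining case they output $0$.

For large $K$, every $P$ is far from at least one of these two distributions, in the sense of Lemma B.2. The corresponding test then rejects $S$ and all $S_{-k}$ with probability $1-o(1)$, so the proof of that lemma applies to the other scheme. Hence $\Lambda\to v$ and $\Gamma\to\gamma$. If the first scheme is steady, we also have $\sup_P\beta(P)\to0$, so the same limits hold with refitting. ∎
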